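# Exact Capped Relaxation of Tensor Group Sparsity through a Single Slice Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor group sparsity regularization (TGSR) expresses the tubal rank of a tensor as the least number of nonzero lateral slices in a coefficient factor. Yu, Dai and Bai showed that a capped relaxation of TGSR has the same global minimizers and optimal value when the cap is small. We give a short proof of this theorem. If $N$ is the least number of nonzero slices, then the $N$-th largest slice norm has a positive minimum on the compact feasible set. Below that minimum, both objectives equal $N$ plus a nonnegative remainder, and the two remainders vanish together. The proof also covers a larger class of penalties. A separate argument determines the exact range of admissible caps for the original class.

**Keywords:** tubal rank; group sparsity regularization; capped penalty; exact relaxation.

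## 1. Introduction

Low rank tensor models separate the background of a hyperspectral image from its anomalies. Penalizing singular values is expensive on large images, so one often factorizes the background and penalizes the number of active groups in a factor. This count is then replaced by a capped penalty. Two equivalences justify the procedure: one between rank and group sparsity, and one between group sparsity and its relaxation.

For matrices, the first equivalence appears in the work of Fan, Ding, Chen and Udell [1]. Yu, Dai and Bai [10, Theorem 2] proved a version for the tubal rank in which one factor has orthonormal lateral slices. More recently, Yu, Dai and Zhang [11] related group sparse factor penalties to the tubal rank and to tensor Schatten-$p$ regularization.

The second equivalence has been studied in several settings. Li and Zhang [5] obtained exact capped $\ell_p$ approximations for certain composite $\ell_0$ problems. Pan and Chen [8] treated group sparsity over the intersection of a polyhedron and a possibly degenerate ellipsoid. Li, Bian and Toh [6, 7] treated regularized matrix factorization models. Our subject is [10, Theorem 3], the main equivalence behind the layered tensor decomposition model.

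The proof in [10] follows the same scheme as the matrix argument of Yu, Bai and Zhang [9, Theorem 3.3], which we understand to go back to [8]. It introduces one distance for each sparsity level below the optimum. It then splits into cases according to the number of nonzero slices and the number of slices above the cap. In the hardest case, a slope condition on the penalty shows that the small slices compensate for a shortage of large ones.

We choose the cap so that this shortage never occurs. The contributions are as follows.

1. We prove [10, Theorem 3] in full from the extreme value theorem, with no distance estimates and no case analysis of feasible points (Theorem 3).
2. We show that the slope condition is unnecessary. Below the cap, the penalty only has to be positive away from zero.
3. For the penalties of [10], we show that the relaxation is exact if and only if the cap is at most the norm of the last nonzero singular tube (Theorem 4). This supplement is not used in the proof of Theorem 3.

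The convergence analysis of the algorithm in [10] is a separate matter and is not revisited.

## 2. Preliminaries

We keep the notation of [10], collected in Table 1. The remaining tensor definitions are recalled in Appendix A.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $X^{(k)}$, $\mathcal X(:,j,:)$ | $k$-th frontal slice and $j$-th lateral slice of $\mathcal X$ |
| $\bar X^{(k)}$ | $k$-th frontal slice after the unnormalized discrete Fourier transform along mode 3 |
| $\Vert\mathcal X\Vert$ | Frobenius norm |
| $\mathcal X^T$, $X^H$ | tensor transpose, matrix conjugate transpose |
| $\Vert\mathcal Z\Vert_{F,0}$ | number of nonzero lateral slices of $\mathcal Z$ |
| $\Vert\mathcal Z\Vert_{F,1}^{\psi}$ | $\sum_j\psi(\Vert\mathcal Z(:,j,:)\Vert)$ |

**Definition 1** (t-product [4]). For $\mathcal X\in\mathbb R^{m\times n\times b}$ and $\mathcal Y\in\mathbb R^{n\times q\times b}$, the tensor $\mathcal X*\mathcal Y\in\mathbb R^{m\times q\times b}$ has $k$-th frontal slice $\sum_{l=1}^b X^{(k-l+1)}Y^{(l)}$, with slice indices read modulo $b$.

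**Theorem 1** (T-SVD [4]). *Every $\mathcal L\in\mathbb R^{n_1\times n_2\times b}$ has a factorization $\mathcal L=\mathcal U*\mathcal S*\mathcal V^T$ into real tensors, with $\mathcal U,\mathcal V$ orthogonal and $\mathcal S$ f-diagonal, such that the diagonal of each $\bar S^{(k)}$ lists the singular values of $\bar L^{(k)}$ in nonincreasing order.*

**Definition 2** (tubal rank [3]). The tubal rank $\operatorname{rank}_t(\mathcal L)$ is the number of nonzero tubes $\mathcal S(i,i,:)$.

Because the singular values are ordered, the nonzero tubes come first, and
$$
\operatorname{rank}_t(\mathcal L)=\max_{k\in[b]}\operatorname{rank}\bar L^{(k)}. \tag{2.1}
$$

## 3. Tensor group sparsity and its capped relaxation

This section recalls the rank formula, proves the relaxation theorem, and then identifies the best cap.

Fix $\mathcal L\in\mathbb R^{n_1\times n_2\times b}$ and a positive integer $r$ with $\operatorname{rank}_t(\mathcal L)\le r\le\min\{n_1,n_2\}$. Put
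$$
\mathbb F=\left\{(\mathcal D,\mathcal Z)\in\mathbb R^{n_1\times r\times b}\times\mathbb R^{n_2\times r\times b}:\ \mathcal L=\mathcal D*\mathcal Z^T,\ \mathcal D^T*\mathcal D=\mathcal I\right\}.
$$
The two problems to be compared are
$$
(P_0)\quad\min_{(\mathcal D,\mathcal Z)\in\mathbb F}\|\mathcal Z\|_{F,0},
\qquad\qquad
(P_\psi)\quad\min_{(\mathcal D,\mathcal Z)\in\mathbb F}\|\mathcal Z\|_{F,1}^\psi .
$$
Since $\mathcal S(i,:,:)=0$ for $i>r$, the set $\mathbb F$ contains the pair
$$
\mathcal D_0=\mathcal U(:,1:r,:),\qquad \mathcal Z_0=\mathcal V*\mathcal S(1:r,:,:)^T. \tag{3.1}
$$

### 3.1. Tubal rank and group sparsity

**Theorem 2** ([10, Theorem 2]). *The optimal value of $(P_0)$ is $\operatorname{rank}_t(\mathcal L)$.*

*Proof.* The argument is included in Appendix B for completeness. It is not needed for Theorem 3. ∎

### 3.2. Exactness of the relaxation

For a cap $\nu>0$, consider functions $\psi:[0,\infty)\to\mathbb R$ with
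$$
\psi(0)=0,\qquad \psi(x)>0\ \text{ for }0<x<\nu,\qquad \psi(x)=1\ \text{ for }x\ge\nu. \tag{3.2}
$$
The penalties in [10] are those that also satisfy
$$
x/\nu\le\psi(x)<1\qquad\text{for }0<x<\nu. \tag{3.3}
$$
The next statement therefore contains [10, Theorem 3].

**Theorem 3.** *There is a number $\bar\nu>0$, depending only on $\mathcal L$ and $r$, such that for every $\nu\in(0,\bar\nu]$ and every $\psi$ satisfying (3.2), problems $(P_0)$ and $(P_\psi)$ have the same global minimizers and the same optimal value.*

*Proof.* The set $\mathbb F$ is nonempty by (3.1), and it is closed because it is defined by polynomial equations. It is also bounded. Indeed, the $(j,j,1)$ entry of $\mathcal D^T*\mathcal D=\mathcal I$ reads $\|\mathcal D(:,j,:)\|^2=1$, and $\mathcal Z=\mathcal L^T*\mathcal D$ is a linear function of $\mathcal D$. Hence $\mathbb F$ is compact.

Let $N$ be the optimal value of $(P_0)$, and let $z_1\ge\dots\ge z_r$ be the norms of the lateral slices of $\mathcal Z$ in nonincreasing order. If $N\ge1$, then
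$$
z_N=\max_{J\subseteq[r],\,|J|=N}\ \min_{j\in J}\|\mathcal Z(:,j,:)\|
$$
is continuous in $\mathcal Z$, and it is positive on $\mathbb F$ by the definition of $N$. Thus
$$
\bar\nu:=\min_{\mathbb F}z_N>0 .
$$
If $N=0$, take $\bar\nu=1$.

Let $0<\nu\le\bar\nu$. At every feasible point we have $z_j\ge\nu$ for all $j\le N$, so
$$
\|\mathcal Z\|_{F,0}=N+\#\{j>N:z_j>0\},
\qquad
\|\mathcal Z\|_{F,1}^\psi=N+\sum_{j>N}\psi(z_j).
$$
Each objective is at least $N$, and each equals $N$ exactly when $z_j=0$ for all $j>N$. By the definition of $N$, some feasible point has this property. ∎

**Remark 1.** The closest step in [10] is Case 1 of its Appendix C, which bounds $z_N$ below at feasible points with exactly $N$ nonzero slices. Minimizing $z_N$ over all feasible points removes Case 2, the use of (3.3), and the separate proof of the reverse inclusion.

**Remark 2.** Compactness is not an additional burden relative to [10]. The proof there needs the feasible factors $\mathcal Z$ to have positive distance from the tensors with fewer than $N$ nonzero slices. It infers this from the disjointness of the two sets, and the first paragraph above supplies the missing justification.

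Some such justification is necessary. If the constraint $\mathcal D^T*\mathcal D=\mathcal I$ is dropped and $\mathcal L\ne0$, the two sets remain disjoint. However, the pairs $(t^{-1}\mathcal D,t\mathcal Z)$ with $t\downarrow0$ show that their distance is zero.

### 3.3. The exact range of the cap

Condition (3.3) plays no part in the existence of $\bar\nu$. When it does hold, the best constant can be read from the T-SVD.

**Theorem 4.** *Let $N=\operatorname{rank}_t(\mathcal L)\ge1$ and $s=\|\mathcal S(N,N,:)\|$. Let $\nu>0$, and let $\psi$ satisfy (3.2) and (3.3). Then $(P_0)$ and $(P_\psi)$ have the same global minimizers and the same optimal value if and only if $\nu\le s$.*

*Proof.* The argument is given in Appendix C. ∎

**Remark 3.** The threshold $s$ does not depend on $r$. Since it is best possible, Theorem 4 covers every cap allowed by the particular constant constructed in [10, Appendix C].

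**Remark 4.** The constants in Theorems 3 and 4 can differ. Take $b=1$, $r=2$ and $\mathcal L=\operatorname{diag}(1,0)$. The feasible pairs of slice norms are $(|\cos\theta|,|\sin\theta|)$, so $\bar\nu=1/\sqrt2$ and $s=1$. For any $\nu>1/\sqrt2$, condition (3.2) permits $\psi(1/\sqrt2)<1/2$, and then exactness fails. In this example each constant is therefore optimal for its own class of penalties.

## 4. Conclusion

The capped relaxation of TGSR is exact because orthonormality makes the feasible set compact, which keeps the $N$ largest slices uniformly away from zero. Any penalty that saturates below their norms counts them exactly, and its positivity forces the other slices of a minimizer to vanish. For the penalties of [10], the largest admissible cap is the norm of the last nonzero singular tube.

## References

[1] J. Fan, L. Ding, Y. Chen and M. Udell. Factor group-sparse regularization for efficient low-rank matrix recovery. *Advances in Neural Information Processing Systems* 32, 2019.

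[2] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35 (1949), 652–655.

[3] M. E. Kilmer, K. Braman, N. Hao and R. C. Hoover. Third-order tensors as operators on matrices: a theoretical and computational framework with applications in imaging. *SIAM J. Matrix Anal. Appl.* 34 (2013), 148–172.

[4] M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435 (2011), 641–658.

[5] Q. Li and N. Zhang. Capped $\ell_p$ approximations for the composite $\ell_0$ regularization problem. arXiv:1707.07787, 2017.

[6] W. Li, W. Bian and K.-C. Toh. On solving a rank regularized minimization problem via equivalent factorized column-sparse regularized models. arXiv:2308.16690, 2023.

[7] W. Li, W. Bian and K.-C. Toh. Robust principal component analysis with rank and cardinality regularization under matrix factorization. arXiv:2603.03107, 2026.

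[8] L. Pan and X. Chen. Group sparse optimization for images recovery using capped folded concave functions. *SIAM J. Imaging Sci.* 14 (2021), 1–25.

[9] Q. Yu, M. Bai and X. Zhang. Efficient low rank matrix recovery with flexible group sparse regularization. arXiv:2401.09934, 2024.

[10] Q. Yu, Y.-H. Dai and M. Bai. Spectral-spatial extraction through layered tensor decomposition for hyperspectral anomaly detection. arXiv:2503.05183, 2025.

[11] Q. Yu, Y.-H. Dai and X. Zhang. Hyperspectral anomaly detection via group sparse low-rank tensor factorization with automatic anomaly grouping. arXiv:2609.08121, 2026.

## Appendix A. Preliminaries of tensors

The following conventions come from [4].

- The transpose $\mathcal X^T$ has $k$-th frontal slice $(X^{(2-k)})^T$, with indices modulo $b$.
- The identity $\mathcal I$ has the identity matrix as its first frontal slice and zeros elsewhere.
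- A tensor $\mathcal U$ with square frontal slices is orthogonal if $\mathcal U^T*\mathcal U=\mathcal U*\mathcal U^T=\mathcal I$.
- A tensor is f-diagonal if all its frontal slices are diagonal.

In particular, the first frontal slice of $\mathcal D^T*\mathcal D$ is $\sum_l(D^{(l)})^TD^{(l)}$. Its $(j,j)$ entry is $\|\mathcal D(:,j,:)\|^2$.

The $k$-th Fourier slices of $\mathcal X*\mathcal Y$, $\mathcal X^T$ and $\mathcal I$ are $\bar X^{(k)}\bar Y^{(k)}$, $(\bar X^{(k)})^H$ and $I$, respectively. Hence the t-product is associative and $(\mathcal X*\mathcal Y)^T=\mathcal Y^T*\mathcal X^T$. Parseval's identity reads
$$
\|\mathcal X\|^2=\frac1b\sum_{k=1}^b\|\bar X^{(k)}\|^2 .
$$
It follows that multiplication by an orthogonal tensor preserves the Frobenius norm.

## Appendix B. Proof of Theorem 2

This is the argument of [10], with the rank inequality used there written out.

*Proof.* For $(\mathcal D,\mathcal Z)\in\mathbb F$ we have $\bar L^{(k)}=\bar D^{(k)}(\bar Z^{(k)})^H$, and $\bar Z^{(k)}$ has at most $\|\mathcal Z\|_{F,0}$ nonzero columns. By (2.1), $\operatorname{rank}_t(\mathcal L)\le\|\mathcal Z\|_{F,0}$. The pair (3.1) attains equality, because
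$$
\|\mathcal Z_0(:,j,:)\|=\|\mathcal V*\mathcal S(j,:,:)^T\|=\|\mathcal S(j,j,:)\|,\qquad j\in[r]. \tag{B.1}
$$
∎

## Appendix C. Proof of Theorem 4

We distribute the rank among the lateral slices, using the diagonal entries of orthogonal projectors as weights. This device is classical and underlies the usual proof of Ky Fan's maximum principle [2].

**Lemma C.1.** *Let $N$ and $s$ be as in Theorem 4. Let $(\mathcal D,\mathcal Z)\in\mathbb F$ and $x_j=\|\mathcal Z(:,j,:)\|$. There are $p_1,\dots,p_r\in[0,1]$ such that $\sum_jp_j=N$ and $x_j^2\ge s^2p_j$ for all $j$.*

*Proof.* Let $\sigma_k$ be the $N$-th largest singular value of $\bar L^{(k)}$, so that $\sum_k\sigma_k^2=bs^2>0$. Let $\Pi_k$ be the orthogonal projector onto the range of $\bar L^{(k)}$. Let $d_{k1},\dots,d_{kr}$ be the orthonormal columns of $\bar D^{(k)}$. Define
$$
p_j=\frac1{bs^2}\sum_{k=1}^b\sigma_k^2\,\|\Pi_kd_{kj}\|^2 .
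$$
This is a weighted average of numbers in $[0,1]$, so $p_j\in[0,1]$.

The range of $\bar L^{(k)}$ lies in the range of $\bar D^{(k)}$. Therefore
$$
\sum_{j=1}^r\|\Pi_kd_{kj}\|^2=\operatorname{tr}\!\big(\Pi_k\bar D^{(k)}(\bar D^{(k)})^H\big)=\operatorname{tr}\Pi_k=\operatorname{rank}\bar L^{(k)} .
$$
By (2.1), this rank equals $N$ whenever $\sigma_k>0$. Hence $\sum_jp_j=N$.

Again by (2.1), every nonzero singular value of $\bar L^{(k)}$ is at least $\sigma_k$. Using $\mathcal Z=\mathcal L^T*\mathcal D$ and Parseval's identity, we obtain
$$
x_j^2=\frac1b\sum_{k=1}^b\|(\bar L^{(k)})^Hd_{kj}\|^2\ge\frac1b\sum_{k=1}^b\sigma_k^2\,\|\Pi_kd_{kj}\|^2=s^2p_j .
$$
∎

*Proof of Theorem 4.* Suppose $\nu\le s$. Take a feasible pair, with $x_j$ and $p_j$ as in Lemma C.1. If $x_j=0$, then $\psi(x_j)=0=p_j$. If $x_j\ge\nu$, then $\psi(x_j)=1\ge p_j$. If $0<x_j<\nu$, then
$$
\psi(x_j)\ge\frac{x_j}{\nu}>\frac{x_j^2}{\nu^2}\ge\frac{x_j^2}{s^2}\ge p_j .
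$$
Summing over $j$, and using $\psi(0)=0$ and $\psi\le1$, gives
$$
N\le\|\mathcal Z\|_{F,1}^\psi\le\|\mathcal Z\|_{F,0}.
$$
Equality on the left rules out any $x_j\in(0,\nu)$, and so forces equality on the right. Thus $\|\mathcal Z\|_{F,1}^\psi=N$ if and only if $\|\mathcal Z\|_{F,0}=N$. The pair (3.1) attains this value, so the minimizers and optimal values agree.

Suppose instead that $\nu>s$. By (B.1), $\mathcal Z_0$ has exactly $N$ nonzero lateral slices, and one of them has norm $s\in(0,\nu)$. Hence
$$
\|\mathcal Z_0\|_{F,1}^\psi\le N-1+\psi(s)<N .
$$
By Theorem 2, the infimum in $(P_\psi)$ is strictly below the optimal value of $(P_0)$. ∎
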